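# Sliding Counting Constraints over Long Windows: Dichotomies for SLIDE and CARDPATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLIDE requires a constraint to hold on every window of $k$ consecutive variables, and CARDPATH counts the windows on which it holds. Their generic propagators take time exponential in $k$. We study when this can be avoided for constraints that depend only on how often each value occurs in a window. The finite set of values is fixed, whilst $k$, the domains and the numerical bounds or target counts are inputs. We prove three dichotomies between polynomial time and NP-completeness. The first classifies SLIDE for every fixed list of weighted sums with upper bounds. The second classifies SLIDE for every fixed finite set of allowed deviations from the target counts. The third classifies CARDPATH for every fixed, polynomial time decidable set of deviations: parity is the only non-trivial tractable case. In particular, complete propagation is NP-hard for a sliding sum over $\{0,1,2\}$, but polynomial for the capacity constraints of two car sequencing options taken together.

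## 1 INTRODUCTION

Many scheduling rules limit what may happen in any stretch of time. For example, an assembly line may fit at most 5 sun-roofs and 8 tow-bars in any 20 cars. As a second example, a nurse may have to work between 140 and 160 hours in any 28 days. Bessiere, Hebrard, Hnich, Kiziltan and Walsh [5] showed that such rules can be modelled with SLIDE, a special case of the CARDPATH constraint [2]. They enforce generalised arc consistency (GAC) on SLIDE in $O(nd^k)$ time, for $n$ variables, $d$ values and windows of length $k$. They also found that sliding several rules together solves more instances than sliding them separately.

For long windows this algorithm is too expensive. Propagation is then NP-hard in general [5], but the constraint used in that proof is built for the purpose. It tells us little about the rules that modellers write. Some of these can be slid in polynomial time, such as monotone constraints [5] and a single AMONG [11]. Which other rules, and which combinations of rules, have polynomial propagators?

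We answer this for three classes of rules that count values. In each case the set of values is fixed, whilst the window length, the domains and the bounds or target counts belong to the input.

First, we classify SLIDE over conjunctions of linear inequalities on the counts. Call it a *trade* when replacing one value by another helps one inequality and hurts another. Propagation is polynomial if any two trades either have the same effect up to sign or affect disjoint sets of inequalities. Otherwise it is NP-hard (Theorem 1).

Second, we classify SLIDE when the counts must deviate from their targets by a vector in a fixed finite set. With three or more values, propagation is NP-hard as soon as the counts can change at all between consecutive windows. The remaining cases are polynomial (Theorem 2).

Third, we classify CARDPATH for an arbitrary fixed set of deviations, finite or infinite, that is decidable in polynomial time. Propagation is polynomial for trivial rules and parity tests, and NP-hard for everything else (Theorem 3).

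## 2 SLIDING SYMMETRIC CONSTRAINTS

Let $\Sigma$ be a fixed set of $d$ values. Each variable $X_i$ has a domain $D(X_i)\subseteq\Sigma$. If $C$ has arity $k\le n$, then $\mathrm{CARDPATH}(N,[X_1,\dots,X_n],C)$ says that exactly $N$ of the windows $X_i,\dots,X_{i+k-1}$ satisfy $C$. Here $N$ is an integer variable with its own domain. $\mathrm{SLIDE}(C,[X_1,\dots,X_n])$ says that all the windows do.

Enforcing GAC removes every value that belongs to no solution. This decides whether a solution exists. Conversely, it can be done with one existence test for each variable and value. We therefore state our results for the existence problem.

Let $e_a\in\mathbb Z^\Sigma$ be the unit vector of the value $a$. The *count* of a window is the sum of $e_{X_i}$ over its variables. A constraint is *symmetric* if it depends only on the count. Two counts differ by an element of
$$\Lambda=\Big\{v\in\mathbb Z^\Sigma:\sum_a v_a=0\Big\}.$$
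A *move* is a vector $e_a-e_b$ with $a\ne b$. The moves generate $\Lambda$. The counts of consecutive windows are equal or differ by a move.

We describe families of symmetric constraints in two ways.

A *library* $W$ is a list of weight functions $w_1,\dots,w_m:\Sigma\to\mathbb Z$, extended linearly to $\mathbb Z^\Sigma$. An instance of $\mathrm{SLIDE}(W)$ gives $k$, the domains and integer bounds $b_1,\dots,b_m$. Every window must satisfy $w_j(\text{count})\le b_j$ for all $j$. A lower bound is obtained by including $-w_j$. For example, SLIDINGSUM has the library $(w,-w)$ with $w(a)=a$. AMONGSEQ has the same form, with $w$ the indicator function of a set of values.

A *shape* is a set $S\subseteq\Lambda$ whose membership problem is in P. An instance of $\mathrm{SLIDE}(S)$ or $\mathrm{CARDPATH}(S)$ gives $k$, the domains and a *centre* $\gamma\in\mathbb Z^\Sigma$ whose entries sum to $k$. The *offset* of a window is its count minus $\gamma$. The slid constraint holds iff the offset lies in $S$. For example, "at most $u$ night shifts", with $u$ an input, has the shape $\{v:v_{\text{night}}\le0\}$. Every symmetric constraint is given by some shape and centre.

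All these problems are in NP.

## 3 WINDOWS AS QUEUES

Our reductions cannot design the slid constraint, and they cannot vary it along the sequence. They control only the domains and a few numbers. We first show how assigned variables make up for this.

A *program* is a list of instructions for a first-in first-out queue that starts and ends empty:

- a *push* adds a fresh variable, with a given domain and a given *default* value in $\Sigma$;
- a *pop* removes the oldest variable;
- a *test* is a condition on the *load*, which is the sum of $e_{\text{value}}-e_{\text{default}}$ over the variables in the queue.

The program is *satisfiable* if some assignment to its variables passes all the tests.

**Lemma 1.** *The instructions of a program of length $\ell$ can be placed, in order, in distinct members of a list of at most $\ell^2$ slots so that the following holds. Give each slot an itinerary of $J$ points of $\Lambda$, each of 1-norm at most $R$, and choose an integer $M\ge0$. In time polynomial in $\ell,J,R,M$ we can construct $k$, $\gamma$ and a sequence consisting of the program variables and of assigned variables, such that the successive windows have counts*
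$$\gamma+\text{load}+\text{position}.$$
*The position does not depend on the assignment. In each slot, the push or pop, if any, happens first. The position then starts from $0$, visits the points of the itinerary along shortest sequences of moves, waits for $M$ windows at each, and returns to $0$. The number of non-waiting windows is at most $Z=1+\ell^2(1+(J+1)\ell R)$.*

**Proof:** We first give the instructions increasing rational times, starting in $(0,1)$. A variable is *due* one unit after its push, and this is the time of its pop. Any other instruction gets a time that is less than one unit after the previous instruction, is before any variable in the queue is due, and has a new fractional part. This is always possible because variables fall due in the order in which they were pushed. Polynomially many bits suffice, and all times are below $\ell$.

Let $q\le\ell$ be the number of distinct fractional parts, and rank them from $0$ to $q-1$. An instruction at time $t$ goes in slot $q\lfloor t\rfloor+i$, where $i$ is the rank of its fractional part. There are $q\ell$ slots. Each pop comes $q$ slots after its push, and different pushes have different slots modulo $q$.

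Write the sequence in rows $0,\dots,\ell$ of length $k$. Row 0 is the first window, and $\gamma$ is its count. Passing to the next window replaces one cell by the cell below it. Divide the columns into $q$ blocks. Slot $rq+i$ consists of the steps in which block $i$ passes from row $r$ to row $r+1$.

Each block starts with a column for the variable, if any, that is pushed in one of its slots. If that slot is $rq+i$, the variable occupies row $r+1$, and the other cells of the column hold its default value. Then come $J+1$ groups of $\ell R$ *travel* columns, separated by groups of $M$ constant columns that provide the waiting windows.

Each leg of an itinerary needs at most $R$ moves. We give these moves, in order, travel columns of their own in the corresponding group. The column for a move $e_a-e_b$ in slot $rq+i$ holds $b$ down to row $r$ and $a$ from row $r+1$ on. It changes the count in this slot and in no other. All unused columns are constant. $\Box$

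A *bit* of type $e_a-e_b$ is a variable with domain $\{a,b\}$ and default $b$. The values $a$ and $b$ stand for 1 and 0. A constant bit has one of these values removed.

In our programs the number of ones in the queue has an intended value after each operation, known when the program is written. To *fix* this total is to apply tests that enforce it. Popping a bit, pushing a fresh one and fixing the total copies the bit to the back of the queue. By repeating this we can rotate the queue. We may thus treat it as a row of bits, and work on any adjacent group whilst the other bits keep their values.

**Lemma 2.** *Satisfiability of programs is NP-hard if they can copy bits and implement any one of the following sets of operations.*

*(a) Mix two adjacent bits, that is, either swap them or leave them, as the assignment chooses. Require two adjacent bits to be equal.*

*(b) Append three bits of odd sum, each of $100$, $010$ and $001$ being possible. Forbid any two chosen bits from both being 1.*

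*(c) With bits of two types, fix the totals of both types, exactly or modulo 2. Forbid two adjacent bits of different types from both being 1.*

*Here requiring and forbidding leave the bits unchanged.*

**Proof:** (a) We reduce from positive 1-in-3-SAT [10]. For each clause we start with the constants $100$ and mix them into an arbitrary order. It remains to force two distant bits to be equal whenever they are occurrences of the same variable.

For each such comparison, put constants $1100$ to the left of all the clauses. Mix them arbitrarily and require the last two to be equal. This gives a pair $zz$ in which $z$ can take either value. To move the pair past a bit $x$, mix the three bits $zzx$ arbitrarily and require the last two to be equal. The only outcome is $xzz$. Move the pair to the right end of the row. On reaching each of the two bits being compared, require it to equal $z$.

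(b) We reduce from 3-colourability [10]. Each vertex gets three bits, which select a non-empty set of colours. For each edge and each colour, we forbid both ends from selecting that colour.

(c) We implement (b) on bits of the first type. A triple is appended by pushing three bits and fixing the total to be one higher. Two adjacent bits of different types are swapped by popping them, pushing the types in the opposite order, and fixing both totals.

To forbid $x=x'=1$, insert two bits $y,\bar y$ of the second type, with sum 1, between $x$ and $x'$. Move $y$ next to $x$ and $\bar y$ next to $x'$. Forbid $x=y=1$ and $x'=\bar y=1$. Then bring $y$ and $\bar y$ together and remove them. $\Box$

## 4 SLIDE WITH LINEAR INEQUALITIES

Consider a production line with upper bounds on two options. A car with neither option can replace any other car, and any car can replace one with both. The only real choice is between a car with just the first option and a car with just the second. This changes the two sums by $\pm(1,-1)$. With three options there are choices such as $(1,-1,0)$ and $(0,1,-1)$, which compete for the same capacity. This competition turns out to be the only source of hardness.

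A *trade* of a library $W$ is a vector $\big(w_j(a)-w_j(b)\big)_{j=1}^m$, with $a,b\in\Sigma$, that has both a positive and a negative entry. Two trades $\alpha$ and $\beta$ *interfere* if $\alpha\ne\pm\beta$ and $\alpha_j\beta_j\neq0$ for some $j$.

We need to apply one inequality, with a bound of our choice, to one window of our choice. The next lemma does this even though SLIDE applies the same bounds everywhere.

**Lemma 3.** *Satisfiability of programs whose tests have the form $w_j(\text{load})\le b$, with $j$ and $b$ chosen separately for each test, reduces in polynomial time to $\mathrm{SLIDE}(W)$.*

**Proof:** Regard each $w_j$ as a linear form on the real span of $\Lambda$. If it vanishes there, its tests are trivial. If it is a positive multiple of another form, its tests can be rewritten using that form. We discard such redundant forms by giving them vacuous bounds. The remaining forms have distinct unit gradients $n_j$. Hence there is a constant $0\le\kappa<1$ with $\langle n_i,n_j\rangle\le\kappa$ whenever $i\ne j$.

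Let $H$ be a large constant multiple of the program length $\ell$. The constants hidden in $O(\cdot)$ below do not depend on $H$. Choose $p_j\in\Lambda$ within distance $O(1)$ of $Hn_j$. We use Lemma 1 with $M=0$, and set $b_j=w_j(\gamma+p_j)$. Loads have norm $O(\ell)$, so every inequality holds at position 0.

Consider a test $w_j(\text{load})\le b$. We may assume $|b|=O(\ell)$. Rounding $b$ down, we may also assume that $b=w_j(g)$ for some $g\in\Lambda$ of norm $O(\ell)$. At position $p=p_j-g$, inequality $j$ is exactly the test.

We walk from 0 to $p$ by moves. First we follow the ray through $n_j$ within distance $O(1)$. We stop $O(\ell)$ short of $Hn_j$, early enough that $w_j$ has not exceeded $w_j(p)$. We then make the $O(\ell)$ remaining moves, starting with those that decrease $w_j$.

Throughout this walk $w_j(\text{position})\le w_j(p)$, so the test implies inequality $j$. For $i\ne j$, the component of load plus position along $n_i$ is at most $\kappa H+O(\ell)$. Inequality $i$ therefore holds if $H$ is a large enough multiple of $\ell$.

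The itinerary of the test is this walk followed by its reverse. We pad the itineraries of all slots with zeros to a common length. The resulting SLIDE holds iff every test passes. $\Box$

**Theorem 1.** *Let $W$ be a fixed library, with the window length, domains and bounds part of the input. If no two trades of $W$ interfere, then $\mathrm{SLIDE}(W)$ is in P. Otherwise it is NP-complete, even if every domain is a singleton or one of two fixed pairs of values that give interfering trades.*

**Proof:** Suppose that no two trades interfere. In each domain keep only values whose weight vectors are minimal componentwise, with one value for each such vector. This preserves the existence of a solution. Any two values left in a domain differ by a trade.

No domain keeps three values, as there would then be trades $\alpha$, $\beta$ and $\alpha+\beta$. If $\beta=-\alpha$, the last of these is not a trade. If $\beta=\alpha$, or if $\alpha$ and $\beta$ have disjoint supports, it interferes with $\alpha$.

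Choose one trade from each pair $\pm\alpha$. Every unassigned variable is now a 0/1 choice of whether to add one of the chosen trades. These trades have disjoint supports. An inequality on a window is therefore either constant, or an upper or lower bound on how many times a single trade $\alpha$ is added in that window.

Let $Y^\alpha_i$ be the number of times $\alpha$ is added among $X_1,\dots,X_i$. The domains give integer bounds on $Y^\alpha_i-Y^\alpha_{i-1}$. After rounding, the windows give integer bounds on $Y^\alpha_{i+k}-Y^\alpha_i$. As in [7], these are difference constraints, and a shortest path algorithm solves them over the integers.

Now suppose that $\alpha$ and $\beta$ interfere. We use two types of bits, given by the two pairs of values. Let $s$ and $t$ be the numbers of ones of these types in the queue. By Lemma 3, we may use any test
$$\alpha_js+\beta_jt\le b .$$
Exchanging the meanings of 0 and 1 in one type changes the sign of its trade. We distinguish three cases.

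*Case 1: the only real solution of the inequalities $\alpha_js+\beta_jt\le0$, $j=1,\dots,m$, is $(0,0)$.*

The tests $\alpha_j(s-s_0)+\beta_j(t-t_0)\le0$ fix both totals to $(s_0,t_0)$. Take $j$ with $\alpha_j\beta_j\ne0$, and change signs so that both entries are negative. Starting from totals $(s_0,t_0)$, pop adjacent bits $x$ and $y$ of the two types. Then
$$\alpha_j(s-s_0)+\beta_j(t-t_0)=|\alpha_j|x+|\beta_j|y .$$
Bounding this by $\max(|\alpha_j|,|\beta_j|)$ forbids exactly $x=y=1$. We push two fresh bits of these types and fix both totals. Lemma 2(c) applies.

Outside Case 1 there is a non-zero solution $(\mu,\nu)$. Neither coordinate is zero, since each trade has entries of both signs. Change signs so that $\mu>0>\nu$. Then $\alpha_j>0$ implies $\beta_j>0$, and $\beta_j<0$ implies $\alpha_j<0$. Both kinds of index exist. So there are constants $\rho,\lambda>0$ for which we have the tests
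$$s+\rho t\le b\qquad\text{and}\qquad s+\lambda t\ge b$$
for every rational $b$.

*Case 2: $\rho=\lambda=1$.*

We can fix $s+t$. This lets us append triples of sum 1, and change the type of a bit whilst copying it. Since $\alpha\ne\beta$, some $j$ has $\alpha_j\neq\beta_j$. Exchanging the types if necessary, assume $\beta_j>\alpha_j$. When $s+t$ is known, inequality $j$ can express $t\le1$. To forbid two bits from both being 1, copy them as the second type, copy all the others as the first type, and apply this test. Lemma 2(b) applies.

*Case 3: $\rho\ne1$ or $\lambda\ne1$.*

Changing the signs of both trades exchanges $\rho$ and $\lambda$. Exchanging the types replaces both by their reciprocals. We may therefore assume $\rho>1$ and $\lambda>0$. Let $F(s_0,t_0)$ denote the pair of tests
$$s+\rho t\le s_0+\rho t_0,\qquad s+\lambda t\ge s_0+\lambda t_0 .$$
This need not fix both totals. However, if either total has its intended value, then so does the other.

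We use a row of bits of the first type. With $t=0$ we can copy and mix them using $F$. By Lemma 2(a), it remains to require two adjacent bits $z_1z_2$ to be equal. Let $T$ be the total of the row. We proceed in three steps.

1. Insert two bits of the second type after $z_2$ and apply $F(T,1)$. Since $s=T$, their sum is 1. Rotate them to the front and pop the first. Push bits $u_1,u_2$ of the first type and test
$$s-T+\rho t\le\max(2,\rho).$$
Push $u_3$ and test
$$s-T+\lambda t\ge\min(2,1+\lambda).$$
Push $u_4$, pop the remaining bit of the second type, and apply $F(T+2,0)$.

2. The row now contains $z_1z_2u_1u_2u_3u_4$. Rotate $z_1$ to the front, pop $z_1z_2u_1u_2$ and apply $F(T,0)$. Push fresh bits $z'_1z'_2u'_1u'_2$ in their place and apply $F(T+2,0)$.

3. Rotate $u'_1$ to the front and push a bit of the second type. Pop $u'_1,u'_2$ and test
$$s-T+\rho t\le\max(2,\rho).$$
Pop $u_3$ and test
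$$s-T+\lambda t\ge\min(1,\lambda).$$
Pop $u_4$, push another bit of the second type, and apply $F(T,1)$. Rotate the two bits of the second type to the front, applying $F(T,1)$ after each copy. Pop both and apply $F(T,0)$.

The final test gives $s=T$. This was also the value of $s$ at the last application of $F(T,1)$, so the two bits of the second type in step 3 sum to 1. Hence every application of $F(T,1)$ in that step forces $s=T$, and the copies are faithful.

Write $U=u_1+u_2$ and $U'=u'_1+u'_2$. The totals give
$$U+u_3+u_4=U'+u_3+u_4=z_1+z_2+U=z'_1+z'_2+U'=2 .$$
Thus $U'=U$ and $z'_1+z'_2=z_1+z_2=2-U$.

Suppose $U=1$. Since $1+\rho>\max(2,\rho)$, the first displayed test in each of steps 1 and 3 forces $t=0$ at that point. The second displayed test then forces $u_3=1$ in step 1, and $u_3=0$ in step 3. This is a contradiction. Hence $z_1=z_2=z'_1=z'_2$.

Conversely, if $z_1z_2=00$, take $u_1u_2u_3u_4=1100$, with $t=0$ at the displayed tests of step 1 and $t=1$ at those of step 3. If $z_1z_2=11$, take $0011$ and the opposite values of $t$. With the primed bits equal to the unprimed ones, all tests pass. $\Box$

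We illustrate the theorem on some standard constraints.

- **SLIDINGSUM.** Over $\{0,1,2\}$, the trades $(1,-1)$ and $(2,-2)$ interfere. GAC is therefore NP-hard, although bounds consistency is polynomial [15].
- **Sliding cardinality constraints.** With an upper bound on the occurrences of each of the values $1,2,3$, the pairs $\{1,2\}$ and $\{2,3\}$ give interfering trades. These domains are intervals, so even bounds consistency is NP-hard.
- **Several AMONGSEQ constraints.** With lower and upper bounds on each, every non-zero difference of weight vectors is a trade. The conjunction is polynomial if its value sets split $\Sigma$ into at most two classes, and NP-hard otherwise.
- **Car sequencing capacities, without demands.** Two options can be propagated together in polynomial time. Three options are NP-hard, even if each car has just one option.

The polynomial algorithm also works when $W$ is part of the input, and when different inequalities have different window lengths.

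## 5 SLIDE WITH BOUNDED TOLERANCE

Lemma 3 chooses bounds that leave a great deal of slack. Rosters often have little. For example, every 28 days might need exactly 8 days off and either 5 or 6 night shifts. Such rules have finite shapes, and we now classify all finite shapes, convex or not. Two points of $\Lambda$ are *adjacent* if they differ by a move.

**Theorem 2.** *Let $S$ be a fixed finite shape, with the window length, domains and centre part of the input. If $d\le2$, or if no two points of $S$ are adjacent, then $\mathrm{SLIDE}(S)$ is in P. Otherwise it is NP-complete.*

**Proof:** In a solution, the offsets of all windows lie in one connected component of $S$. If $d\le2$, each component is an interval, so we solve one AMONGSEQ for each component.

If no two points are adjacent, all windows have the same count, so $X_i=X_{i+k}$ for all $i$. We intersect the domains in each residue class modulo $k$. We then find the possible counts of the first window by dynamic programming over at most $(k+1)^d$ vectors.

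In the remaining case, let $K$ be a largest component of $S$. It contains two points $p$ and $p+\delta$, where $\delta=e_a-e_b$. Let $c$ be a third value, and let $\Delta$ be the diameter of $S$ in the maximum norm.

We reduce from Independent Set [10]. Take $\Delta+1$ disjoint copies of the graph, and let $h$ be $\Delta+1$ times the target size. The new graph has an independent set of size $h$ iff it has one of size at least $h-\Delta$, and iff the original instance is positive.

Write the sequence in rows, as in Lemma 1. Each vertex has a column, normally with domain $\{b,c\}$. The vertex is *chosen* if the value is not $c$. Between consecutive vertex columns are two *scratch* columns, normally with domain $\{b\}$. A scratch cell with domain $\{a,b\}$ is a bit. Before, between and after these columns we put travel columns, one for each move that we need. Any row can thus make prescribed moves at any of these places.

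The first row has the normal domains. We choose the centre so that its offset is $p$ when exactly $h$ vertices are chosen. In a solution its offset is some $p+g\in S$, so at least $h-\Delta$ vertices are chosen.

A *tour* from $q\in K$ is the sequence of moves of a closed walk in $K$ that starts at $q$ and visits all of $K$. Suppose a solution makes these moves starting from offset $v$. Then $K+v-q$ is a connected subset of $S$. Since $K$ is largest, it is a whole component.

We begin with a tour from $p$. This shows that all offsets lie in the component $K+g$. A non-empty finite set differs from each of its non-zero translates. Every later tour from $q$ therefore forces the offset at its start to be $q+g$. Consequently, by enclosing a group of columns between two tours, we can prescribe its net effect on the count.

Each row performs one of the following operations on a group of at most three consecutive vertex and scratch columns. Every other vertex or scratch column keeps its domain and is enclosed between tours from the same point, so it keeps its value.

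1. *Create.* The two scratch columns in one gap change domain from $\{b\}$ to $\{a,b\}$, with net effect $\delta$. This gives bits $y,\bar y$ of sum 1. The reverse operation removes them.
2. *Shift.* A bit is replaced by $b$, and an unused neighbouring scratch column becomes a bit, with net effect 0. At most one vertex column lies between them. The number of $c$'s is unchanged, so that column keeps its value. The new bit therefore equals the old one.
3. *Read.* A vertex column changes domain from $\{b,c\}$ to $\{a,c\}$, and a neighbouring bit $y$ becomes $y'$, with net effect 0. The number of $c$'s is unchanged, so the vertex stays chosen or unchosen. If $x$ indicates that it is chosen, then $y'=y-x$. This is possible iff $x\le y$. The next row reverses the change of domain and restores $y$.

In each operation the intended values keep the offset in $\{p,p+\delta\}$, provided we first travel to the appropriate one of these two points. Which point is needed depends only on the operation and the order of its columns.

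For each edge, create $y,\bar y$ between its ends and shift one bit to each end. Read both ends, shift the bits back and remove them. This is possible iff the two ends are not both chosen.

An independent set of size $h$ thus gives a solution with $g=0$. Any solution gives an independent set of size at least $h-\Delta$. $\Box$

## 6 PROPAGATING CARDPATH

For short windows, CARDPATH is little harder than SLIDE, since a sequence of counters encodes one in the other [5]. For long windows they behave very differently.

A *parity shape* is a set
$$\Big\{v\in\Lambda:\sum_{a\in A}v_a\equiv\varepsilon \pmod 2\Big\},\qquad A\subseteq\Sigma,\quad\varepsilon\in\{0,1\}.$$
Taking $A=\emptyset$ gives the trivial shapes $\Lambda$ and $\emptyset$.

To simulate a program by CARDPATH, we must stop the windows between tests from disturbing the number of satisfied windows. An arbitrary shape need not have any position at which the load is irrelevant. Instead, we average over a large box of positions.

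A *counted program* of length $\ell$ has tests of the form $p+\text{load}\in S$, where $p\in\Lambda$ has norm $O(\ell)$. Each test has one of four colours, and tests need not pass. The program comes with a list of acceptable 4-tuples. It is satisfiable if, for some assignment, the numbers of passed tests of the four colours form an acceptable tuple.

**Lemma 4.** *For every fixed shape $S$, satisfiability of counted programs reduces in polynomial time to $\mathrm{CARDPATH}(S)$.*

**Proof:** Repeat each test of colour $i\in\{0,1,2,3\}$ exactly $(\ell+1)^i$ times. The total number $r$ of passed tests now determines the 4-tuple. From here on, $\ell$ denotes the new length.

Fix a value $c$, let $L=10\ell^3$, and put
$$B=\Big\{\sum_{a\ne c}x_a(e_a-e_c):x_a\in\{0,\dots,L-1\}\Big\},\qquad J=|B|,\qquad\sigma=|S\cap B|.$$
As $d$ is fixed, $J$ is polynomial in $\ell$, and $\sigma$ can be computed in polynomial time. A load $g$ has 1-norm at most $2\ell$, so at most $2\ell J/L$ points of $B+g$ lie outside $B$. Hence $|S\cap(B+g)|$ differs from $\sigma$ by at most $2\ell J/L$.

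Apply Lemma 1 with $M=5Z$, and use $\gamma$ as the centre. The slot of a test $p+\text{load}\in S$ has $J$ copies of $p$ as its itinerary. Every other slot has the points of $B$. Let $I\le\ell^2$ be the number of these other slots. The number of satisfied windows differs from $rJM+I\sigma M$ by at most
$$\ell^2\cdot\frac{2\ell J}{L}\cdot M+Z=\frac{JM}{5}+\frac M5<\frac{JM}2 .$$
It therefore determines $r$. We let $D(N)$ contain the numbers that correspond to acceptable tuples. $\Box$

For the tractable case we use the following result of Kasteleyn and Fisher [12, 9] (see also [1]). Given a planar multigraph $(V,E)$ with positive integer weights $f_e(0),f_e(1)$ on each edge, the sum
$$\sum_{h:V\to\{0,1\}}\ \prod_{e=uv\in E}f_e(h_u\oplus h_v)\tag{1}$$
can be computed in polynomial time by means of a Pfaffian.

**Theorem 3.** *Let $S$ be any fixed shape, with the window length, the centre and all domains, including $D(N)$, part of the input. If $S$ is a parity shape, then $\mathrm{CARDPATH}(S)$ is in P, and its solutions can be counted in polynomial time. Otherwise it is NP-complete.*

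**Proof:** Let $S$ be a parity shape with value set $A$. Let $h_i$ be the parity of the number of values from $A$ among $X_1,\dots,X_i$. Whether a window is satisfied depends only on $h_i\oplus h_{i+k}$.

Form a graph on $0,\dots,n$ with an edge $\{i-1,i\}$ for each variable and an edge $\{i,i+k\}$ for each window. This graph is planar. Place vertex $i$ at radius $i+1$ and angle $2\pi i/k$. The variable edges run along a spiral, and the window edges are radial segments between consecutive turns.

Give the edge of $X_i$ the weights $f(0)=|D(X_i)\setminus A|$ and $f(1)=|D(X_i)\cap A|$. Give a window edge weight $z$ for the satisfying parity and 1 for the other. The coefficient of $z^r$ in (1) is then twice the number of assignments that satisfy exactly $r$ windows.

Replace any zero weights by a second indeterminate. The sum is a polynomial of degree at most $n$ in each indeterminate. We interpolate it from its values at positive integers, and then set the second indeterminate to zero. This gives the number of solutions for every value of $N$.

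Now suppose that $S$ is not a parity shape. Let $P=\{g\in\Lambda:S+g=S\}$ be its group of periods. Every homomorphism $\Lambda\to\mathbb Z_2$ has the form $v\mapsto\sum_{a\in A}v_a \bmod 2$. Hence $P$ has index at least 3 in $\Lambda$, possibly infinite.

By Lemma 4, it suffices to implement the operations of Lemma 2 in counted programs. We reserve one colour for tests that must pass, and one for tests that must fail.

For any fixed $g\notin P$ there is a point $p_g$ such that exactly one of $p_g$ and $p_g+g$ is in $S$. If the intended load is $v$, test whether $p_g-v+\text{load}\in S$, and demand the same answer as for $p_g$. This accepts every load in $v+P$ and rejects every load in $v+g+P$. We can thus exclude any fixed finite set of errors that are not periods.

*Case 1: some move $\delta$ has $2\delta\notin P$.*

Use bits of type $\delta$. None of $\pm\delta,\pm2\delta$ is a period. We can therefore fix the total after replacing one or two bits, and so we can copy and mix.

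To require two adjacent bits to be equal, pop them, and let $x\in\{0,1,2\}$ be their sum. Choose $p$ such that the function $\phi(x)$, equal to 1 if $p-x\delta\in S$ and to 0 otherwise, has $\phi(0)\ne\phi(1)$. Since the total before popping is known, both $\phi(x)$ and $\phi(x-1)$ are available as tests.

- If $\phi(2)=\phi(0)$, demand $\phi(x)=\phi(0)$.
- If instead $\phi(-1)=\phi(1)$, demand $\phi(x-1)=\phi(1)$.
- Otherwise $\phi(-1)=\phi(0)\ne\phi(1)=\phi(2)$. Then $\phi(x)-\phi(x-1)$ vanishes for $x=0,2$, and is a fixed non-zero number for $x=1$. Give these two tests the two remaining colours. Demand that, over the whole program, equally many tests of these colours pass.

Each alternative excludes exactly $x=1$. We then push two bits and fix the total. Lemma 2(a) applies.

*Case 2: twice every move is a period.*

Fix a value $c$. The moves $e_a-e_c$ generate $\Lambda/P$, which has more than two elements. So two of them, $\delta=e_a-e_c$ and $\delta'=e_b-e_c$, are distinct and non-zero modulo $P$. They generate a copy of $\mathbb Z_2\times\mathbb Z_2$. Use bits of these two types. Excluding the errors $\delta$, $\delta'$ and $\delta+\delta'$ fixes both totals modulo 2.

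To forbid adjacent bits $x,y$ of the two types from both being 1, pop them and push one variable with domain $\{a,b,c\}$ and default $c$. Fix the load modulo $P$ to its previous value. The values $c,a,b$ correspond to $(x,y)=(0,0),(1,0),(0,1)$, and no value corresponds to $(1,1)$. Rotate this variable to the front, replace it by two bits of the original types, and fix the load again. Lemma 2(c) applies. $\Box$

For example, CARDPATH is NP-complete on 0/1 variables when the slid constraint is "at most $u$ ones", with $u$ an input. This constraint is monotone, so simple decomposition achieves GAC on the corresponding SLIDE [5]. Since $D(N)$ has at most $n+1$ relevant values, every hard case also remains NP-hard under Turing reductions when $N$ is assigned.

## 7 RELATED WORK

Beldiceanu and Carlsson introduced CARDPATH with an incomplete propagator [2]. For unbounded arity, NP-hardness was proved for CARDPATH in [6] and for SLIDE in [5]. It was shown in [4] that CARDPATH is fixed-parameter tractable in $k+d$, but NP-hard with only two values. These hardness proofs are free to choose the slid constraint. Our results start from a given family and decide on which side of the border it lies. Katsirelos, Narodytska and Walsh give faster propagators for the opposite regime, in which the counted constraint is binary [13].

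Van Hoeve, Pesant, Rousseau and Sabharwal gave a polynomial GAC propagator for a single AMONGSEQ [11]. Brand, Narodytska, Quimper, Stuckey and Walsh encoded it with difference constraints on cumulative sums [7]. The tractable half of Theorem 1 combines their encoding with the substitution argument used for monotone constraints in [5]. The hard half shows that, unless P = NP, these two ideas account for every tractable library.

Maher, Narodytska, Quimper and Walsh use flows to enforce bounds consistency on SLIDINGSUM, and to propagate a soft AMONGSEQ that charges for the amount of violation [15]. Theorem 1 shows that GAC on the first is NP-hard with three values. Theorem 3 shows that constraining the exact number of violated windows in the second is NP-hard.

Régin [16] and Dalmau [8] study conjunctions of AMONG constraints with more general scopes. Car sequencing with demands and an unbounded number of options is NP-hard [14]. Bergman, Cire and van Hoeve proved that AMONGSEQ is NP-hard to propagate together with a decision diagram [3]. Our hardness results need no side constraint, and use a fixed set of values.

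Finally, two ingredients have earlier sources. The timing argument in Lemma 1 is a version of Roberts' theorem that proper interval graphs are unit interval graphs [17]. The change of variables for parity windows is known in statistical physics, where Turban used it to map a chain with multispin interactions to a two-dimensional Ising model [18].

## 8 CONCLUSIONS

We have studied symmetric constraints slid over long windows, with a fixed set of values and with bounds or target counts given in the input. For SLIDE with linear inequalities, the border between P and NP-completeness is the presence of two interfering trades. For SLIDE with a finite shape, it is the presence of three values and two adjacent counts. For CARDPATH, every shape is NP-complete except the parity shapes. Within these classes, a toolkit designer can tell from the definition of a rule whether to look for a complete polynomial propagator.

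Several questions remain. We have not classified SLIDE for every infinite shape. Our CARDPATH reduction constrains $N$ from both sides, so one-sided bounds on $N$ need a separate classification. It would also be useful to find the best exponential dependence on $k$ in the hard cases.
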